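# An averaging proof of strong convergence of an inertial-type algorithm for Hammerstein inclusions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $K$ be bounded maximal monotone operators on a real Hilbert space such that $0\in u+KFu$ is solvable. Bello, Omojola and Yahaya showed that an inertial-type algorithm converges strongly to a solution, under conditions on its parameters that include a smallness restriction on the step sizes. We give a short, self-contained proof, which applies one inequality to a running average of the iterates. It uses no resolvents, no regularization path and no theorem about maximal monotone operators beyond their definition. It also needs only a weaker, one-sided form of the slow-variation condition on the regularization parameters. An example shows that the step-size restriction cannot be omitted in general.

**Keywords:** Hammerstein inclusion; Maximal monotone maps; Iterative regularization; Weighted averages

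## 1 Introduction

A Hammerstein integral equation on a measurable set $\Omega$ asks for a function $u$ with

$$u(s)+\int_\Omega k(s,t)f\bigl(t,u(t)\bigr)\,dt=0,\qquad s\in\Omega .$$

Its left side is $u+KFu$, where $K$ is the integral operator with kernel $k$ and $F$ is the superposition operator of $f$. Allowing set-valued operators on a real Hilbert space $H$ leads to the Hammerstein inclusion

$$0\in u+KFu. \tag{1.1}$$

Chidume and Zegeye [10] obtained explicit algorithms for Hammerstein equations by passing to a monotone operator on $H\times H$. Minjibir and Mohammed [13] treated inclusions in this way, assuming continuity of $F$ and $K$. Bello, Omojola and Yahaya [4] dispensed with continuity and added an inertial term. Starting from $u_1,v_1,u_2,v_2\in H$, their algorithm computes, for $n\ge2$,

$$\begin{cases}
h_n=u_n+c_n(u_{n-1}-u_n),\\
p_n=v_n+c_n(v_{n-1}-v_n),\\
u_{n+1}=h_n-\lambda_n(\xi_n-p_n)-\lambda_n\theta_nh_n, & \xi_n\in Fh_n,\\
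v_{n+1}=p_n-\lambda_n(\eta_n+h_n)-\lambda_n\theta_np_n, & \eta_n\in Kp_n.
\end{cases}\tag{1.2}$$

Throughout, $\lambda_n,\theta_n\in(0,1)$ and $c_n\in[0,1)$. The conditions imposed in [4] are

$$\text{(i)}\ \ \theta_n\to0,\ \ \frac{\lambda_n}{\theta_n}\to0,\qquad \text{(ii)}\ \ \sum_n\lambda_n\theta_n=\infty,$$

$$\text{(iii)}\ \ \frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}\to0,\qquad \text{(iv)}\ \ \sum_nc_n<\infty .$$

Write $CB(H)$ for the family of nonempty closed bounded subsets of $H$.

**Theorem 1.1** (Bello, Omojola and Yahaya [4, Theorem 3.1]). *Let $F,K:H\to CB(H)$ be bounded and maximal monotone, let (1.1) be solvable, and assume (i)–(iv). Given the starting points and $n_0\ge2$, there is $\gamma_0>0$ such that, if*

$$\lambda_n\le\gamma_0\theta_n\quad\text{for all }n\ge n_0, \tag{1.3}$$

*then the sequence $\{u_n\}$ in (1.2) converges strongly to a solution of (1.1).*

The wording in [4] places (1.3) among the conclusions. The proof there invokes it as an assumption, just before formula (3.16), and we have stated the theorem accordingly. Without this assumption the assertion is false (Example 1 below). Our proof admits the constant $\gamma_0$ of [4], and indeed one three times as large (Remark 1).

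When $c_n=0$, algorithm (1.2) is the iterative regularization method of Bruck [7] and Bakushinskii and Polyak [3], applied in $H\times H$; see also [1, 2]. The classical analysis, followed in [4], constructs the solutions of a sequence of regularized inclusions, shows that they converge, estimates their increments, and proves that the iterates track them.

In this paper we prove Theorem 1.1 without these auxiliary inclusions. We form an explicit running average $y_n$ of the iterates and show two things. Every weak cluster point of $\{y_n\}$ is a solution pair, and for every solution pair $x$,

$$\limsup_n\bigl(\|(u_n,v_n)-x\|^2+\|y_n\|^2\bigr)\le\|x\|^2 .$$

Choosing $x$ to be the cluster point then forces strong convergence of the iterates themselves.

Testing averages against the graph of a monotone operator is the method of the weak ergodic theorems of Bruck [8] and Passty [15]. The closest analyses of regularized methods that we know are those of Kaushik and Yousefian [12] and Samadi and Yousefian [17]. They bound optimality and feasibility errors of weighted averages for single-valued variational inequalities in $\mathbb R^n$. Our two estimates are of the same kind, and geometrically updated weights like ours appear in [17, Section 4]. Here the average serves only as a tool. We keep the distance from the current iterate to a solution in the estimate, and obtain norm convergence of the unaveraged sequence for set-valued operators in any Hilbert space.

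## 2 Preliminaries

A map $A:H\to CB(H)$ is *bounded* if it maps bounded sets to bounded sets. It is *monotone* if $\langle\xi-\mu,a-u\rangle\ge0$ whenever $\xi\in Aa$ and $\mu\in Au$. A monotone map is *maximal* if its graph has no proper monotone extension, that is,

$$\langle\xi-\mu,a-u\rangle\ge0\ \text{ for all }a\in H,\ \xi\in Aa\quad\Longrightarrow\quad\mu\in Au .$$

Let $F,K:H\to CB(H)$ be bounded and maximal monotone. Give $E=H\times H$ its usual inner product and, following [10, 4], put

$$T(u,v)=(Fu-v)\times(Kv+u),\qquad S=T^{-1}(0)=\{(u,v):v\in Fu,\ -u\in Kv\}.$$

Then $T$ is bounded, and the solutions of (1.1) are exactly the first coordinates of points of $S$.

We need two elementary facts. The first is Minty's test [14] for the operator $T$, and the second is a version for signed sequences of a standard lemma (see Xu [18]). We prove both.

**Lemma 2.1.** *The map $T$ is monotone. If $z\in E$ satisfies $\langle x',z-x\rangle\le0$ for all $x\in E$ and $x'\in Tx$, then $z\in S$.*

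*Proof.* Write $x=(a,b)$ and $x'=(\xi-b,\eta+a)$, where $\xi\in Fa$ and $\eta\in Kb$. For $z=(u,v)$ and $z'=(\mu-v,\nu+u)$ with $\mu,\nu\in H$, the mixed terms cancel and

$$\langle x'-z',x-z\rangle=\langle\xi-\mu,a-u\rangle+\langle\eta-\nu,b-v\rangle .$$

Taking $\mu\in Fu$ and $\nu\in Kv$ gives monotonicity. For the second claim take $\mu=v$ and $\nu=-u$, so that $z'=0$ and the left side is nonnegative by hypothesis. The choice $b=v$ and the maximality of $F$ give $v\in Fu$. The choice $a=u$ and the maximality of $K$ give $-u\in Kv$. □

**Lemma 2.2.** *Let $\alpha_n\in(0,1)$ and $c_n\ge0$ satisfy $\sum\alpha_n=\infty$ and $\sum c_n<\infty$. If a real sequence satisfies*

$$a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)+O(c_n),$$

*then $\limsup a_n\le0$.*

*Proof.* Bound the last term by $Cc_n$ and put $s_n=C\sum_{k\ge n}c_k$, so that $s_n\to0$. For $\varepsilon>0$,

$$a_{n+1}+s_{n+1}-\varepsilon\le(1-\alpha_n)(a_n+s_n-\varepsilon)+\alpha_n\bigl(s_n-\varepsilon+o(1)\bigr).$$

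The last term is eventually negative, and $\prod(1-\alpha_n)=0$. Hence $\limsup a_n\le\varepsilon$. □

## 3 Main theorem

In place of (iii) we assume only

$$\text{(iii}'\text{)}\qquad\limsup_n\frac{\theta_n-\theta_{n-1}}{\lambda_n\theta_n}\le0 .$$

This quotient is $-\theta_n$ times the quotient in (iii). Thus (iii) implies (iii′), and the following theorem contains Theorem 1.1.

**Theorem 3.1.** *Let $H$ be a real Hilbert space, let $F,K:H\to CB(H)$ be bounded and maximal monotone, and let (1.1) be solvable. Let $w_n=(u_n,v_n)$ be generated by (1.2), with parameters satisfying (i), (ii), (iii′) and (iv).*

*(a) For each $n_0\ge2$ there is $\gamma_0>0$, depending only on $F$, $K$, $n_0$ and the starting points, such that (1.3) implies that $\{w_n\}$ is bounded.*

*(b) If $\{w_n\}$ is bounded, then it converges strongly to the unique element of least norm of $S$. In particular, $\{u_n\}$ converges strongly to a solution of (1.1).*

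*Proof.* Put $\alpha_n=\lambda_n\theta_n$, $r_n=(h_n,p_n)$ and $t_n=(\xi_n-p_n,\eta_n+h_n)\in Tr_n$. The algorithm reads

$$r_n=(1-c_n)w_n+c_nw_{n-1},\qquad w_{n+1}=r_n-\lambda_n(t_n+\theta_nr_n).$$

Let $x\in E$ and $x'\in Tx$. By monotonicity, $\langle t_n,r_n-x\rangle\ge\langle x',r_n-x\rangle$. Also $2\langle r_n,r_n-x\rangle=\|r_n-x\|^2+\|r_n\|^2-\|x\|^2$. Expanding $\|w_{n+1}-x\|^2$ therefore gives

$$\begin{aligned}
&\|w_{n+1}-x\|^2+\alpha_n\bigl(\|r_n\|^2-\|x\|^2\bigr)+2\lambda_n\langle x',r_n-x\rangle\\
&\qquad\le(1-\alpha_n)\|r_n-x\|^2+\lambda_n^2\|t_n+\theta_nr_n\|^2 .
\end{aligned}\tag{3.1}$$

(a) We use the usual invariant ball, as in [4]. Fix $w^*\in S$ and a closed ball $B$, with center $w^*$ and positive radius $\rho\ge2\|w^*\|$, that contains $w_1,\dots,w_{n_0}$. Since $T$ is bounded and all parameters lie in $[0,1]$, one radius serves for all choices of parameters and selections in these finitely many steps. Set

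$$M=\sup\bigl\{(\|x'\|+\|x\|)^2:x\in B,\ x'\in Tx\bigr\},\qquad\gamma_0=\frac{3\rho^2}{4M}. \tag{3.2}$$

If $n\ge n_0$ and $w_{n-1},w_n\in B$, then $r_n\in B$. By (1.3), and (3.1) with $x=w^*$ and $x'=0$,

$$\|w_{n+1}-w^*\|^2\le(1-\alpha_n)\rho^2+\tfrac14\alpha_n\rho^2+\alpha_n\gamma_0M=\rho^2 .$$

By induction, all $w_n$ lie in $B$.

(b) The sequences $\{r_n\}$ and $\{t_n\}$ are bounded, and so is the running average defined by

$$y_2=r_2,\qquad y_{n+1}=(1-\alpha_n)y_n+\alpha_nr_n .$$

Fix $x\in E$ and $x'\in Tx$, and write $d_n=\|w_n-x\|^2$. We have $\|r_n-w_n\|=O(c_n)$, and $\lambda_n^2=o(\alpha_n)$ by (i). So (3.1) becomes

$$d_{n+1}+\alpha_n\bigl(\|r_n\|^2-\|x\|^2\bigr)+2\lambda_n\langle x',r_n-x\rangle\le(1-\alpha_n)d_n+o(\alpha_n)+O(c_n). \tag{3.3}$$

We use this inequality twice.

First, let $a_n=\theta_{n-1}d_n+2\langle x',y_n-x\rangle$. By (3.3),

$$\begin{aligned}
a_{n+1}&=\theta_n\bigl(d_{n+1}+2\lambda_n\langle x',r_n-x\rangle\bigr)+2(1-\alpha_n)\langle x',y_n-x\rangle\\
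&\le(1-\alpha_n)a_n+(1-\alpha_n)(\theta_n-\theta_{n-1})d_n+\theta_n\alpha_n\|x\|^2+o(\alpha_n)+O(c_n).
\end{aligned}$$

The second and third terms of the last line are bounded above by $o(\alpha_n)$, by (iii′) and (i) respectively. Lemma 2.2 gives $\limsup a_n\le0$, and hence

$$\limsup_n\,\langle x',y_n-x\rangle\le0\qquad(x\in E,\ x'\in Tx). \tag{3.4}$$

Second, take $x\in S$ and $x'=0$, and let $b_n=d_n+\|y_n\|^2-\|x\|^2$. By the convexity of $\|\cdot\|^2$ and (3.3),

$$\begin{aligned}
b_{n+1}&\le d_{n+1}+\alpha_n\bigl(\|r_n\|^2-\|x\|^2\bigr)+(1-\alpha_n)\bigl(\|y_n\|^2-\|x\|^2\bigr)\\
&\le(1-\alpha_n)b_n+o(\alpha_n)+O(c_n).
\end{aligned}$$

Lemma 2.2 now gives

$$\limsup_n\bigl(\|w_n-x\|^2+\|y_n\|^2\bigr)\le\|x\|^2\qquad(x\in S). \tag{3.5}$$

From any subsequence of indices, extract a further subsequence $\{n_k\}$ along which $y_{n_k}$ converges weakly, say to $z$. By (3.4) and Lemma 2.1, $z\in S$. By (3.5) and the weak lower semicontinuity of the norm,

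$$\limsup_k\|w_{n_k}-x\|^2\le\|x\|^2-\|z\|^2\qquad(x\in S).$$

Taking $x=z$ shows that $w_{n_k}\to z$ strongly. The same inequality then reads $\|z-x\|^2\le\|x\|^2-\|z\|^2$ for all $x\in S$, so $z$ is the unique element of least norm of $S$. Thus $z$ does not depend on the subsequence, and $w_n\to z$. □

For operators of linear growth, the restriction (1.3) need not be assumed.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that there is $L>0$ with $\|\xi\|\le L(1+\|a\|)$ for all $a\in H$ and $\xi\in Fa\cup Ka$. Then, for arbitrary starting points, $\{w_n\}$ converges strongly to the element of least norm of $S$.*

*Proof.* There is $C>0$ with $\|x'\|+\|x\|\le C(1+\|x\|)$ whenever $x'\in Tx$. If we take $\rho\ge1$ in (3.2), then $1+\|x\|\le3\rho$ on $B$. Hence $M\le9C^2\rho^2$ and $\gamma_0\ge1/(12C^2)$, whatever $n_0$ is. By (i), condition (1.3) holds for large $n_0$, and Theorem 3.1 applies. □

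**Remark 1.** The induction in part (a) works for any ball $B$ of the stated form, including the one chosen in [4]. The constant there is $\rho^2/(4(M_1+M_2))$, where

$$M_j=\sup\bigl\{(\|x_j'\|+7\rho/2)^2:x\in B,\ (x_1',x_2')\in Tx\bigr\}.$$

Since $\|x\|\le3\rho/2$ on $B$, expanding the squares gives $M\le M_1+M_2$. So the constant in (3.2) is at least three times that of [4].

**Remark 2.** Every nonincreasing sequence $\{\theta_n\}$ satisfies (iii′). In particular, $\lambda_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$ satisfy (i), (ii) and (iii′) whenever $0<b<a$ and $a+b\le1$. Theorem 1.1 excludes the case $a+b=1$, because the quotient in (iii) then tends to $b$. For the corresponding flow in continuous time, Cominetti, Peypouquet and Sorin [11] proved strong convergence for vanishing, nonintegrable regularization parameters of bounded variation.

## 4 Proofs for comparison

We know of two other approaches to convergence results of this type.

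**Tracking the regularization path** ([2, 3, 4, 7]). Here one compares the iterates with $z_n=(I+\theta_n^{-1}T)^{-1}0$. Even when written entirely in the product space, this proof requires, beyond boundedness:

1. the maximal monotonicity of $T$;
2. Minty's surjectivity theorem [14], to know that $z_n$ exists;
3. the strong convergence of $z_n$ to a zero of $T$ (see [6, 16]);
4. an estimate of $\|z_n-z_{n-1}\|$, which is the source of condition (iii);
5. a recursion for $\|w_{n+1}-z_n\|^2$ and a lemma on real sequences.

The proof above has counterparts of the first and last items, namely Lemma 2.1 and the two uses of (3.3) with Lemma 2.2. Items 2 and 4 disappear. Item 3 is no longer a separate theorem. Its usual proof substitutes a weak limit for the comparison point, and we borrow that device and apply it directly to the iterates. The only outside facts we use are the weak sequential compactness of closed balls and the weak lower semicontinuity of the norm.

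**Showing that the residual vanishes.** Boţ and Nguyen [5] prove convergence of the regularized flow of a continuous monotone operator by showing that the operator values tend to zero along the trajectory. Chen [9] obtains residual rates for the regularized forward step with a Lipschitz operator and a particular choice of parameters. This approach cannot give Theorem 1.1, since under its hypotheses the residuals $t_n$ need not tend to zero (Example 2).

## 5 Examples

In both examples $H=\mathbb R$, $K=0$, $c_n=0$, $\lambda_n=(n+1)^{-1/4}$ and $\theta_n=(n+1)^{-1/5}$. Conditions (i)–(iv) hold, the operators are bounded and maximal monotone, and $u=0$ solves (1.1).

**Example 1** (the restriction (1.3) cannot be omitted). Let $Fu=u^3$, $u_1=u_2=3$ and $v_1=v_2=0$. With $\alpha_n=\lambda_n\theta_n$, the algorithm is

$$u_{n+1}=(1-\alpha_n)u_n+\lambda_nv_n-\lambda_nu_n^3,\qquad v_{n+1}=(1-\alpha_n)v_n-\lambda_nu_n .$$

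Suppose that $|u_n|\ge\max\{n+1,|v_n|\}$ for some $n\ge2$, as is the case for $n=2$. Then $\lambda_nu_n^2\ge3^{7/4}>4$, so

$$|u_{n+1}|\ge4|u_n|-|u_n|-|v_n|\ge2|u_n|\ge\max\{n+2,|v_{n+1}|\}.$$

By induction, $|u_n|\to\infty$.

**Example 2** (the residuals need not vanish). Let $F$ be the subdifferential of $|\cdot|$, and always select $\xi_n\in Fh_n\cap\{-1,1\}$. Here $S=\{0\}\times[-1,1]$. By Corollary 3.2 and its proof, (1.3) holds for large $n_0$ and $w_n\to(0,0)$. However, $t_n=(\xi_n-v_n,u_n)$ satisfies $\|t_n\|\to1$.

## 6 Conclusion

The strong convergence theorem of [4] follows from inequality (3.1), a running average and weak compactness. For solvable inclusions with bounded maximal monotone operators, and under (i), (ii) and (iv), we have also shown the following.

1. Condition (iii) can be weakened to (iii′), which is automatic for nonincreasing $\{\theta_n\}$.
2. Under (iii′), every bounded sequence $\{(u_n,v_n)\}$ generated by (1.2) converges strongly to the solution pair of least norm.
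3. The restriction (1.3) serves only to ensure boundedness. It can be dropped for operators of linear growth, but not in general.
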